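\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\SH}{S_{\mathrm H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{The entropy of a monotone\\ quantum Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy of an analog signal can be recovered by integrating its Fisher information along the heat flow. A bosonic state has a whole family of monotone Fisher informations, and K\"onig and Smith showed that one of them is the growth rate of the von Neumann entropy. We ask what the others integrate to. On states of finite energy, each of them gives an entropy that obeys an entropy power inequality. For one mode and fixed von Neumann entropy, Gaussian states minimize this entropy if the function describing the Fisher information is concave, and maximize it if that function is convex. The choice of K\"onig and Smith is the linear case. These statements follow from a sharp bound in terms of the full spectrum. For the Helstrom information and any number of modes, we prove a reciprocity between diffusion times $t$ and $1/4t$. It implies that the corresponding entropy is minimized exactly by the pure Gaussian states. It also implies that, in displacement sensing through a phase-insensitive Gaussian channel without ancillas, Gaussian probes attain every attainable Helstrom matrix if and only if the noise referred to the input is at least half a photon.
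\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Entropy from Fisher information: the question}

Let $X$ be a random vector in $\RR^d$ with finite variance, and let $Z$ be an independent standard normal vector. In integrated form \cite{Barron,CarlenSoffer}, de Bruijn's identity expresses the differential entropy through the Fisher information:
\begin{align}
h(X)=\lim_{L\to\infty}\Big[\frac d2\log(2\pi eL)-\frac12\int_0^L J(X+\sqrt tZ)\,dt\Big]\ .\label{eq:classical}
\end{align}
K\"onig and Smith \cite{KS} found the quantum counterpart. Let $\rho_t$ be an $n$-mode state $\rho$ after a random Gaussian displacement of variance $t$ in each quadrature. Then the von Neumann entropy $S(\rho_t)$ grows at a rate given by the second derivative of the relative entropy under displacements. This \emph{divergence-based} Fisher information is the basis of their entropy power inequality.

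As they point out, a choice is involved here. Data processing singles out one classical Fisher information, but it allows infinitely many quantum ones \cite{Petz,LR}. These are indexed by the probability measures $\nu$ on $[0,1]$ that are symmetric under $s\mapsto1-s$. If $\rho$ has eigenvalues $p_i$ and eigenvectors $e_i$, and $\partial_l\rho$ is its derivative under displacement of the $l$-th quadrature, they are
\begin{align}
J_\nu(\rho)=\sum_{l=1}^{2n}\sum_{i,j}\int\frac{|\langle e_i,\partial_l\rho\,e_j\rangle|^2}{sp_i+(1-s)p_j}\,d\nu(s)\ .\label{eq:Jnu}
\end{align}
It is convenient to describe $\nu$ by the functions
\begin{align*}
\kappa_\nu(\omega)=\int\frac{e^\omega-1}{se^\omega+1-s}\,d\nu(s)\ ,\qquad g_\nu(N)=\int\log\big(e(N+s)\big)\,d\nu(s)\qquad(\omega,N\ge0)\ .
\end{align*}
The most familiar members of the family are the following.
\begin{center}
\begin{tabular}{llll}
Fisher information & $\nu$ & $\kappa_\nu(\omega)$ & shape of $\kappa_\nu$\\ \hline
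Helstrom (the smallest) & $\delta_{1/2}$ & $2\tanh(\omega/2)$ & concave\\
Wigner--Yanase & semicircle law & $4\tanh(\omega/4)$ & concave\\
divergence-based & uniform & $\omega$ & linear\\
geometric & arcsine law & $2\sinh(\omega/2)$ & convex\\
the largest & $(\delta_0+\delta_1)/2$ & $\sinh\omega$ & convex
\end{tabular}
\end{center}
For uniform $\nu$, the function $g_\nu$ is the thermal entropy $g(N)=(N+1)\log(N+1)-N\log N$.

What do the other Fisher informations integrate to? We have not found this question in the literature. Following Voiculescu's construction of free entropy from free Fisher information \cite{Voi}, we turn \eqref{eq:classical} into a definition:
\begin{align}
S_\nu(\rho)=\lim_{L\to\infty}\Big[n\log(eL)-\frac12\int_0^LJ_\nu(\rho_t)\,dt\Big]\ \in[-\infty,\infty)\ .\label{eq:Snu}
\end{align}
All states in this paper are assumed to have finite mean energy. The uniform measure gives back $S$.

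\subsection{Inequalities for the whole family: formulation}

Write $\rho_X\boxplus_\lambda\rho_Y$ for the output of a beamsplitter of transmissivity $\lambda$ with independent inputs. For every $\nu$ we have (Theorem~\ref{thm:epi})
\begin{align}
e^{S_\nu(\rho_X\boxplus_\lambda\rho_Y)/n}\ge\lambda e^{S_\nu(\rho_X)/n}+(1-\lambda)e^{S_\nu(\rho_Y)/n}\ .\tag{$\nu$EPI}\label{eq:epi}
\end{align}
For uniform $\nu$ this is the inequality of \cite{KS}, extended to all $\lambda$ in \cite{DMG}. The usual proof carries over, so the entropy power inequality does not single out the divergence-based choice.

Our first main result shows that this choice is a borderline case. Order the eigenvalues of $\rho$ as $p_0\ge p_1\ge\cdots$, and for $p_k>0$ put
\begin{align*}
N_k=\frac{p_{k+1}+p_{k+2}+\cdots}{p_k}\ .
\end{align*}
For a one-mode thermal state, every $N_k$ equals the mean photon number. Theorem~\ref{thm:spectral} states that
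\begin{align}
S_\nu(\rho)\ \ge\ \sum_kp_k\,g_\nu(N_k)\ \ge\ g_\nu\big(g^{-1}(S(\rho))\big)\qquad\text{if $\kappa_\nu$ is concave,}\tag{SB}\label{eq:SB}
\end{align}
and that both inequalities are reversed if $\kappa_\nu$ is convex. One-mode Gaussian states give equality throughout. At fixed von Neumann entropy they are therefore minimizers on one side of the divergence-based information, and maximizers on the other.

One consequence can be stated without reference to Fisher information. The position and momentum entropies of a one-mode state satisfy (Corollary~\ref{cor:measured})
\begin{align}
h(Q)+h(P)\ \ge\ \sum_kp_k\log\big(\pi e\,(2N_k+1)\big)\ ,\label{eq:QP}
\end{align}
with equality for all Gaussian states in which $Q$ and $P$ are uncorrelated. The right side is at least the bound $\log(\pi e)$ of Beckner \cite{Beckner} and Bia{\l}ynicki-Birula and Mycielski \cite{BBM}. It is also at least the bound $\log(2\pi)+S(\rho)$ of Frank and Lieb \cite{FL}. Neither of those bounds is attained by a thermal state of positive temperature.

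\subsection{The Helstrom entropy: formulation}

We write $\SH$ for the entropy belonging to $\nu=\delta_{1/2}$. In this case $J_\nu$ is the trace of the Helstrom (symmetric logarithmic derivative) matrix $F(\rho)$, which governs the quantum Cram\'er--Rao bound. On Gaussian states, $\SH+n\log2\pi$ is the differential entropy of the Wigner function.

Our second main result holds for any number of modes. Let $\Omega$ be the symplectic form, and let the vacuum have variance $1/2$. Then (Theorem~\ref{thm:rec})
\begin{align}
t\,F(\rho_t)+t'\,\Omega F(\rho_{t'})\Omega^T\le I\qquad\text{whenever }tt'=\tfrac14\ .\tag{R}\label{eq:R}
\end{align}
Pure Gaussian states give equality. Thus a probe that beats the vacuum for one quadrature at one noise level loses to it for the conjugate quadrature at the reciprocal level. Integration gives an uncertainty principle (Theorem~\ref{thm:up}):
\begin{align}
\SH(\rho)+n\log2\pi\ge n\log(\pi e)\ ,\quad\text{with equality if and only if $\rho$ is pure Gaussian.}\tag{UP}\label{eq:UP}
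\end{align}
Van Herstraeten and Cerf \cite{VHC} conjectured the same lower bound for the entropy of a nonnegative Wigner function, and that conjecture has recently been disproved \cite{He,LiuQiao,VHCC}. The left side of \eqref{eq:UP} has the main properties that were hoped for. It agrees with the Wigner entropy on Gaussian states, it is at most $h(Q)+h(P)$, and the vacuum minimizes it. It also requires no positivity of the Wigner function. It can be far smaller than the measured entropies: it stays bounded on the number states, where they diverge.

By \eqref{eq:UP} and \eqref{eq:epi}, the quantity $e^{\SH/n-1}-\frac12$ is nonnegative and concave under $\boxplus_\lambda$. It equals the photon number per mode on thermal states. So for $\SH$ the entropy power inequality is already a photon-number inequality. For the von Neumann entropy the latter is a separate statement, conjectured in \cite{GES} and proved in \cite{EPnI}; we do not use it.

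Finally, \eqref{eq:R} has a version for all phase-insensitive Gaussian channels. At its fixed point $t=t'=1/2$, it determines when non-Gaussian probes can help in displacement sensing without ancillas (Theorem~\ref{thm:sensing}). If the noise referred to the input is at least $1/2$, every probe has the same output Helstrom matrix as a Gaussian probe with no larger covariance. Below this value, number states do something that no Gaussian probe can. The usefulness of number states for displacements of unknown direction is well known \cite{Wolf}. For pure loss our threshold is $50\%$, where a purity-based measure of nonclassicality also has a threshold \cite{LHHG}.

\subsection{Proof elements}

\begin{enumerate}[(i)]
\item {\bf Stam's inequality:} It follows from data processing, as in \cite{Zamir,KS}, and Blachman's argument \cite{Blachman} converts it into \eqref{eq:epi}.

\item {\bf Motion of the spectrum:} Diffusion moves probability from larger eigenvalues to smaller ones. As in \cite{DTG}, we follow the partial sums of the eigenvalues. The quantity $J_\nu/2$ charges $\kappa_\nu(\log(p_i/p_j))$ for each unit of probability moved from $p_i$ to $p_j$. We show that $\sum_kp_kg_\nu(N_k)$ is a one-sided potential for this cost, and that it is exact along one-mode Gaussian states.

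\item {\bf Two diffusion times at once:} The asymmetric Gaussian cloner \cite{CIR} produces $\rho_t$ and $\rho_{1/4t}$ on two different systems. The Helstrom informations of the two clones are squared projections of one vector onto orthogonal real subspaces. This step is an instance of the trade-off between a receiver and its environment found by Faist et al.\ \cite{Faist}, and we prove the instance we need. Our observation is that both parties can be placed on the same diffusion trajectory, so that the trade-off can be integrated. A commutative precursor is Carlen's identity for the Fisher information of Husimi functions \cite{Carlen}.
\end{enumerate}

The results have the following limits. The bound \eqref{eq:SB} holds for all $n$, but we prove it sharp only for $n=1$. We do not know whether $S_\nu\ge ng_\nu(g^{-1}(S/n))$ for concave $\kappa_\nu$ and $n>1$. We make no extremality claim when $\kappa_\nu$ is neither concave nor convex. We also do not claim that $S_\nu$ is invariant under squeezing.

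\section{Basic definitions}

Let $R=(Q_1,P_1,\dots,Q_n,P_n)$, with $[R_j,R_k]=i\Omega_{jk}$. The displacement operators $D(\xi)=e^{-i\xi\cdot\Omega R}$ satisfy $D(\xi)^\dagger RD(\xi)=R+\xi$. The covariance matrix $V_\rho$ is normalized so that the vacuum has $V=I/2$. A real symmetric matrix $V$ is the covariance matrix of a Gaussian state if and only if $V+\frac i2\Omega\ge0$. Logarithms are natural. We put $\beta(N)=\log(1+1/N)$, so that
\begin{align}
g_\nu'(N)=\kappa_\nu(\beta(N))\ ,\qquad g_\nu(N)=\log(eN)+o(1)\quad(N\to\infty)\ .\label{eq:gnu}
\end{align}
Each $\kappa_\nu$ is smooth, with $\kappa_\nu(0)=0$ and $\kappa_\nu'(0)=1$.

The diffused state is
\begin{align*}
\rho_t=\EE\,D(\xi)\rho D(\xi)^\dagger\ ,\qquad\xi\sim\mathcal N(0,tI_{2n})\ .
\end{align*}
In the notation of \cite{KS} this is $e^{2t\mathcal L}(\rho)$. It has covariance $V_\rho+tI$. In trace norm, it is continuous for $t\ge0$ and continuously differentiable for $t>0$. Since $\int D(\xi)\rho D(\xi)^\dagger d\xi=(2\pi)^nI$, the state $\rho_t$ is faithful for $t>0$, and $\|\rho_t\|\le t^{-n}$.

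We use three facts from \cite{KS}. First, displacing the inputs of a beamsplitter by $u$ and $v$ displaces its output by $\sqrt\lambda u+\sqrt{1-\lambda}v$. Second,
\begin{align}
(\rho_X)_{t_X}\boxplus_\lambda(\rho_Y)_{t_Y}=(\rho_X\boxplus_\lambda\rho_Y)_{\lambda t_X+(1-\lambda)t_Y}\ .\label{eq:compat}
\end{align}
Third, $S(\rho_t)\ge ng(t-1)$ for $t>1$. The maximum entropy principle gives $S(\rho_t)\le ng(t+\bar N)$, where $\bar N$ is the mean photon number per mode of $\rho$. Hence
\begin{align}
S(\rho_t)=n\log(et)+o(1)\qquad(t\to\infty)\ .\label{eq:Sasymp}
\end{align}

\section{Monotone Fisher informations}

For $u\in\RR^{2n}$, let $\partial_u\rho$ be the derivative of $D(\theta u)\rho D(\theta u)^\dagger$ at $\theta=0$. It exists in trace norm because $\rho$ has finite energy, and its diagonal in an eigenbasis of $\rho$ vanishes. Put
\begin{align}
J_s(\rho;u)=\sum_{i,j}\frac{|\langle e_i,\partial_u\rho\,e_j\rangle|^2}{sp_i+(1-s)p_j}=\sup_A\Big[2\re\tr(A^\dagger\partial_u\rho)-\|A\|_{\rho,s}^2\Big]\ ,\label{eq:var}
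\end{align}
where $A$ ranges over bounded operators, $\|A\|^2_{\rho,s}=s\tr\rho AA^\dagger+(1-s)\tr\rho A^\dagger A$, and $0/0=0$. The second equality follows by maximizing entry by entry. Summing over an orthonormal basis of directions $u$ and integrating over $s$ gives $J_\nu$.

By \eqref{eq:var}, $J_s$ is convex in $\rho$. By \eqref{eq:var} and the Kadison--Schwarz inequality, it does not increase when a channel is applied to the state and its derivative.

For $s=1/2$ the supremum may be restricted to self-adjoint $A$, and $J_{1/2}(\rho;u)=u\cdot F(\rho)u$ defines the Helstrom matrix. We recall \cite{Holevo} that $F(\rho)$ is finite for states of finite energy, and that
\begin{align}
F(\rho)\ge V_\rho^{-1}\ ,\qquad\text{with equality for Gaussian states.}\label{eq:CR}
\end{align}

\begin{lemma}[Stam inequalities]\label{lem:stam}
For $s\in[0,1]$, $t>0$ and $u,v\in\RR^{2n}$,
\begin{align}
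J_s(\rho_X\otimes\rho_Y;(u,v))&=J_s(\rho_X;u)+J_s(\rho_Y;v)\ ,\label{eq:add}\\
J_s(\rho_X\boxplus_\lambda\rho_Y;\sqrt\lambda u+\sqrt{1-\lambda}v)&\le J_s(\rho_X;u)+J_s(\rho_Y;v)\ ,\label{eq:stam}\\
J_s(\rho_t;u+v)&\le J_s(\rho;u)+|v|^2/t\ .\label{eq:stamdiff}
\end{align}
\end{lemma}
\begin{proof}
In the product eigenbasis, $\partial_u\rho_X\otimes\rho_Y$ and $\rho_X\otimes\partial_v\rho_Y$ have disjoint sets of nonzero entries. This gives \eqref{eq:add}, and data processing then gives \eqref{eq:stam}.

For \eqref{eq:stamdiff}, put $A_\xi=D(\xi)^\dagger AD(\xi)$ and $m_\xi=\tr\rho A_\xi$. Using Gaussian integration by parts in the direction $v$, we have
\begin{align*}
\tr(A^\dagger\partial_{u+v}\rho_t)&=\EE\big[\tr\big((A_\xi-m_\xi)^\dagger\partial_u\rho\big)+\overline{m_\xi}\;v\cdot\xi/t\big]\ ,\\
\|A\|^2_{\rho_t,s}&=\EE\big[\|A_\xi-m_\xi\|^2_{\rho,s}+|m_\xi|^2\big]\ .
\end{align*}
Insert these in \eqref{eq:var}. The first terms contribute at most $J_s(\rho;u)$, and the second terms at most $\EE(v\cdot\xi/t)^2=|v|^2/t$.
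\end{proof}

For $s=1/2$, optimizing over $u$ and $v$ gives
\begin{align}
F(\rho_X\boxplus_\lambda\rho_Y)^{-1}\ge\lambda F(\rho_X)^{-1}+(1-\lambda)F(\rho_Y)^{-1}\ ,\qquad F(\rho_t)^{-1}\ge F(\rho)^{-1}+tI\ .\label{eq:matrixstam}
\end{align}
The integrand of \eqref{eq:Jnu} is convex in $s$, so $J_\nu\ge\tr F$. With \eqref{eq:CR} and \eqref{eq:stamdiff} this yields
\begin{align}
\tr(V_\rho+tI)^{-1}\le J_\nu(\rho_t)\le2n/t\ .\label{eq:twosided}
\end{align}
Hence the limit \eqref{eq:Snu} exists, and for $t>0$
\begin{align}
S_\nu(\rho_t)=n\log(et)+\int_t^\infty\Big(\frac nx-\frac12J_\nu(\rho_x)\Big)dx\ .\label{eq:Snut}
\end{align}
The integral tends to $0$ as $t\to\infty$, and $S_\nu(\rho_t)\downarrow S_\nu(\rho)$ as $t\downarrow0$. The functional $S_\nu$ is concave, and it is additive on product states.

\begin{lemma}[Gaussian states]\label{lem:gauss}
An $n$-mode Gaussian state has $\SH=n+\frac12\log\det V$. A one-mode Gaussian state with $\sqrt{\det V}=N+\frac12$ has $S_\nu=g_\nu(N)$ for every $\nu$.
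\end{lemma}
\begin{proof}
The first claim follows by integrating $\tr(V+tI)^{-1}$. For the second, the eigenvectors $e_k$ are the number states of a normal mode, and $p_k/p_{k+1}=e^{\beta(N)}$. Off the diagonal, $Q$ and $P$ connect only neighbouring levels, and $\sum_l|\langle e_k,R_le_{k+1}\rangle|^2=(k+1)\tr V/(2\sqrt{\det V})$. Apply this to $\rho_t$, whose parameter is $N(t)=\sqrt{\det(V+tI)}-\frac12$. Since $\sum_k(k+1)(p_k-p_{k+1})=1$, we get $\frac12J_\nu(\rho_t)=\kappa_\nu(\beta(N(t)))\dot N(t)$. Now use \eqref{eq:gnu}.
\end{proof}

\section{The spectrum under diffusion}

In this section $p_0\ge p_1\ge\cdots>0$ are the eigenvalues of $\rho_t$ for $t>0$. The eigenvectors $e_i$ lie in the domain of each $R_l$, because $\rho_t$ is faithful and has finite energy. Put
\begin{align*}
T_k=\sum_{j>k}p_j\ ,\qquad T_{-1}=1\ ,\qquad N_k=\frac{T_k}{p_k}\ ,\qquad r_{ij}=\sum_{l=1}^{2n}|\langle e_i,R_le_j\rangle|^2\ .
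\end{align*}
For a function $\varphi\ge0$ on $[0,\infty)$, define
\begin{align}
J[\varphi](\rho_t)=2\sum_{i<j}r_{ij}(p_i-p_j)\,\varphi\big(\log(p_i/p_j)\big)\ .\label{eq:Jphi}
\end{align}
By the symmetry of $\nu$ we have $J_\nu=J[\kappa_\nu]$.

\subsection{Motion of the eigenvalues}

\begin{lemma}\label{lem:flux}
The functions $T_k$ are locally Lipschitz on $(0,\infty)$. For almost every $t$, and every ordered eigenbasis of $\rho_t$,
\begin{align}
\dot T_k=\sum_{i\le k<j}r_{ij}(p_i-p_j)>0\qquad\text{for all }k\ge0\ .\label{eq:flux}
\end{align}
\end{lemma}
\begin{proof}
By Ky Fan's principle, $1-T_k$ is the maximum of $\tr\Pi\rho_t$ over projections $\Pi$ of rank $k+1$. It is therefore locally Lipschitz. Fix a time $t$ at which all $T_k$ are differentiable, and let $\Pi$ project onto $e_0,\dots,e_k$. The function $x\mapsto\tr\Pi\rho_x$ touches $1-T_k$ from below at $x=t$, so the two derivatives agree.

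Because $(\rho_t-p_i)e_i=0$, we have, with $\xi\sim\mathcal N(0,\epsilon I)$,
\begin{align*}
\langle e_i,\rho_{t+\epsilon}e_i\rangle-p_i=\EE\big\langle(D(\xi)^\dagger-1)e_i,\ (\rho_t-p_i)(D(\xi)^\dagger-1)e_i\big\rangle\ .
\end{align*}
Divide by $\epsilon$ and use dominated convergence. This gives $\langle e_i,\dot\rho_te_i\rangle=\sum_jr_{ij}(p_j-p_i)$. Summing over $i\le k$ gives the formula in \eqref{eq:flux}.

Suppose that $\dot T_k=0$, and let $k'$ be the last index with $p_{k'}=p_k$. We may permute the eigenvectors belonging to $p_k$, so $r_{ij}=0$ whenever $i\le k'<j$. The span of $e_0,\dots,e_{k'}$ is then invariant under $Q_1$ and $P_1$. This is impossible, since a commutator of matrices has trace zero.
\end{proof}

We need the de Bruijn identity of \cite{KS} without the smoothness assumptions made there. A version for an integral Fisher information is proved in \cite{DT}. The version for \eqref{eq:Jphi} follows quickly from Lemma~\ref{lem:flux}.

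\begin{lemma}[de Bruijn identity]\label{lem:debruijn}
For the uniform measure $\nu$ we have $S(\rho_L)-S(\rho)=\frac12\int_0^LJ_\nu(\rho_t)dt$, and hence $S_\nu=S$.
\end{lemma}
\begin{proof}
Let $\theta_\epsilon(x)=\int_0^x\log_+(y/\epsilon)dy$. Only the indices $i<1/\epsilon$ contribute to $\tr\theta_\epsilon(\rho_t)$, so Lemma~\ref{lem:flux} gives
\begin{align*}
\tr\theta_\epsilon(\rho)-\tr\theta_\epsilon(\rho_L)=\int_0^L\sum_{i<j}r_{ij}(p_i-p_j)\log\frac{\max(p_i,\epsilon)}{\max(p_j,\epsilon)}\,dt\ .
\end{align*}
As $\epsilon\downarrow0$, the right side increases to $\frac12\int_0^LJ_\nu$. For any state $\sigma$ of finite entropy, with eigenvalues $q_i$,
\begin{align*}
\tr\theta_\epsilon(\sigma)=\sum_{q_i>\epsilon}\big(q_i\log(q_i/\epsilon)-q_i+\epsilon\big)=-S(\sigma)+\log(1/\epsilon)-1+o(1)\ .
\end{align*}
This proves the identity, and \eqref{eq:Sasymp} then gives $S_\nu=S$.
\end{proof}

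\subsection{A potential for convex costs}

\begin{lemma}\label{lem:potential}
Let $\varphi\in C^1[0,\infty)$ be convex with $\varphi(0)=\varphi'(0)=0$, and put $w(N)=\int_N^\infty\varphi(\beta(x))dx$. Then
\begin{align}
\frac12\int_0^\infty J[\varphi](\rho_t)\,dt\ \ge\ U(\rho):=\sum_kp_k\,w(N_k)\ ,\label{eq:potential}
\end{align}
where the sum runs over the nonzero eigenvalues of $\rho$. If $n=1$, $\varphi$ is strictly convex, and the two sides are finite and equal, then $\rho$ is Gaussian.
\end{lemma}
\begin{proof}
Assume first that $\varphi'$ is bounded and vanishes near $0$. Then $w$ is bounded and continuous on $[0,\infty)$, and it vanishes beyond some $N_*$. Put
\begin{align*}
a(N)=(N+1)w'(N)-w(N)\ ,\qquad b(N)=w(N)-Nw'(N)\ .
\end{align*}
The function $b$ is bounded. Moreover $a+b=-\varphi\circ\beta$ and $b'(N)=-\varphi'(\beta(N))/(N+1)$. Since $p_k=T_{k-1}-T_k$, along the diffusion we have
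\begin{align}
\frac d{dt}\big(p_kw(N_k)\big)=a(N_k)\dot T_k+b(N_k)\dot T_{k-1}\ .\label{eq:oneterm}
\end{align}

Let $\omega_k=\log(p_k/p_{k+1})=\log\big((N_{k+1}+1)/N_k\big)\ge0$. The central estimate is
\begin{align}
\delta_k:=a(N_k)+b(N_{k+1})+\varphi(\omega_k)=\int_{N_k}^{N_{k+1}}\Big[\varphi'\Big(\log\frac{x+1}{N_k}\Big)-\varphi'\Big(\log\frac{x+1}x\Big)\Big]\frac{dx}{x+1}\ \ge0\ .\label{eq:deltak}
\end{align}
The two expressions agree because both vanish at $N_{k+1}=N_k$ and they have the same derivative in $N_{k+1}$. On the interval of integration the arguments of $\varphi'$ are nonnegative, and by convexity the bracket has the sign of $x-N_k$. This proves the inequality.

A convex function vanishing at $0$ is superadditive. Hence, for $i<j$,
\begin{align*}
\delta_{ij}:=\varphi(\omega_i+\dots+\omega_{j-1})-\varphi(\omega_i)-\dots-\varphi(\omega_{j-1})\ge0\ ,
\end{align*}
and \eqref{eq:flux} gives
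\begin{align}
\tfrac12J[\varphi](\rho_t)=\sum_k\varphi(\omega_k)\dot T_k+\sum_{i<j}\delta_{ij}\,r_{ij}(p_i-p_j)\ .\label{eq:split}
\end{align}
Summing \eqref{eq:oneterm} over $k\le m$, we obtain
\begin{align*}
-\frac d{dt}\sum_{k\le m}p_kw(N_k)+\sum_{k\le m}\delta_k\dot T_k=\sum_{k\le m}\varphi(\omega_k)\dot T_k+b(N_{m+1})\dot T_m\ .
\end{align*}
Integrate over $[t_0,t_1]\subset(0,\infty)$ and let $m\to\infty$. The last term contributes at most $\|b\|_\infty T_m(t_1)\to0$. By monotone convergence and \eqref{eq:split},
\begin{align*}
U(\rho_{t_0})-U(\rho_{t_1})+\int_{t_0}^{t_1}\Delta\,dt=\frac12\int_{t_0}^{t_1}J[\varphi](\rho_t)\,dt\ ,\qquad\Delta:=\sum_k\delta_k\dot T_k+\sum_{i<j}\delta_{ij}r_{ij}(p_i-p_j)\ge0\ .
\end{align*}

An index $k$ contributes to $U(\rho_{t_1})$ only if $T_{k-1}\le(N_*+1)p_k\le(N_*+1)t_1^{-n}$. These indices carry total probability at most $(N_*+1)t_1^{-n}$, so $U(\rho_{t_1})\to0$ as $t_1\to\infty$. As $t_0\to0$, Fatou's lemma gives $\liminf U(\rho_{t_0})\ge U(\rho)$. Therefore
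\begin{align}
U(\rho)+\int_0^\infty\Delta\,dt\le\frac12\int_0^\infty J[\varphi](\rho_t)\,dt\ .\label{eq:withdefect}
\end{align}
For general $\varphi$, apply this to the functions $\varphi_m\uparrow\varphi$ with $\varphi_m'=\min\{(\varphi'-1/m)_+,m\}$. By Fatou's lemma, \eqref{eq:withdefect} remains true, with $\delta_k$ given by the integral in \eqref{eq:deltak}. This proves \eqref{eq:potential}.

In the case of equality, choose $t>0$ at which \eqref{eq:flux} holds and $\Delta=0$. Since $\dot T_k>0$, every $\delta_k$ vanishes. By strict convexity all $N_k$ are equal, so the spectrum of $\rho_t$ is geometric. Then $\delta_{ij}>0$, and hence $r_{ij}=0$, for $j\ge i+2$.

In particular, $Qe_0$ and $Pe_0$ lie in the span of $e_0$ and $e_1$. So $e_0$ is an eigenvector of a nonzero complex combination of $Q$ and $P$, and is therefore Gaussian. After a Gaussian unitary, $e_0$ is the vacuum. Then $(Q-iP)^ke_0$ lies in the span of $e_0,\dots,e_k$ for every $k$, so the $e_k$ are the number states. Thus $\rho_t$ is Gaussian. The characteristic functions of $\rho$ and $\rho_t$ differ by a Gaussian factor, so $\rho$ is Gaussian as well.
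\end{proof}

\section{Reciprocity for the Helstrom information}

\subsection{Reciprocal noise levels}

Let $\Phi_{\tau,t}$ be the phase-insensitive Gaussian channel with gain $\tau>0$ and noise $t$ referred to the input. It multiplies means by $\sqrt\tau$ and maps $V$ to $\tau(V+tI)$. It exists if and only if $2\tau t\ge|1-\tau|$. Diffusion is the case $\tau=1$, and a beamsplitter with a thermal second input is the case $\tau<1$. The Helstrom matrix of the output, for a displacement applied to the input, is
\begin{align*}
M_{\tau,t}(\rho)=\tau F(\Phi_{\tau,t}(\rho))\ .
\end{align*}
By \eqref{eq:CR}, $M_{\tau,t}(\rho)\ge(V_\rho+tI)^{-1}$, with equality for Gaussian states.

\begin{theorem}[Reciprocity]\label{thm:rec}
Let $t,t'>0$ with $tt'=1/4$. Let $c\in[-1,1]$ be such that $1+2ct$ and $1+2ct'$ are positive, and let $\tau$ and $\tau'$ be their reciprocals. Then every $n$-mode state of finite energy satisfies
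\begin{align*}
t\,M_{\tau,t}(\rho)+t'\,\Omega M_{\tau',t'}(\rho)\Omega^T\le I\ .
\end{align*}
The case $c=0$ is \eqref{eq:R}.
\end{theorem}
\begin{proof}
Take two $n$-mode ancillas with quadrature vectors $E_1$ and $E_2$. Let $\Psi$ be the product of a purification of $\rho$ with their vacua. With $\Theta=\operatorname{diag}(1,-1,\dots,1,-1)$, put
\begin{align*}
Z=\sqrt{1+c}\,E_1+\sqrt{1-c}\,\Theta E_2\ ,\qquad Z'=-\sqrt{1+c}\,E_1+\sqrt{1-c}\,\Theta E_2\ .
\end{align*}
Both vectors have covariance $I$. From $\Theta\Omega\Theta=-\Omega$ and the vacuum relations $E_j\Psi=-i\Omega E_j\Psi$ we get
\begin{gather}
[Z_j,Z_k]=[Z'_j,Z'_k]=2ic\,\Omega_{jk}\ ,\qquad[Z_j,Z'_k]=[Z'_j,Z_k]=-2i\,\Omega_{jk}\ ,\nonumber\\
Z\Psi=i\Omega Z'\Psi\ ,\qquad Z'\Psi=i\Omega Z\Psi\ .\label{eq:vac}
\end{gather}
Consequently
\begin{align*}
R_B=\sqrt\tau\,(R+\sqrt tZ)\ ,\qquad R_C=\sqrt{\tau'}\,(R+\sqrt{t'}Z')
\end{align*}
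are the quadratures of two $n$-mode systems, which commute because $2\sqrt{tt'}=1$. Their states are $\Phi_{\tau,t}(\rho)$ and $\Phi_{\tau',t'}(\rho)$.

Regard the total Hilbert space as a real one, with inner product $\re\langle\cdot,\cdot\rangle$. Let $\cK_B$ be the closure of the set of vectors $A\Psi$, where $A$ is a bounded self-adjoint operator of system $B$. Define $\cK_C$ in the same way. A product of commuting self-adjoint operators has real expectation, so
\begin{align}
\cK_B\perp i\cK_C\ .\label{eq:orth}
\end{align}

Fix a unit vector $u$, and put $u'=\Omega^Tu$ and $G=u'\cdot Z'$. By \eqref{eq:vac},
\begin{align*}
\zeta:=(u\cdot Z)\Psi=iG\Psi\ ,
\end{align*}
and this is a unit vector. The unitary $e^{i\theta G}$ displaces $R_B$ by $2\theta\sqrt{\tau t}\,u$. Differentiating the expectation of $A$ in $e^{i\theta G}\Psi$ at $\theta=0$ gives
\begin{align*}
\re\langle A\Psi,\zeta\rangle=\sqrt{\tau t}\,\tr\big(A\,\partial_u\Phi_{\tau,t}(\rho)\big)\ .
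\end{align*}
By \eqref{eq:var}, the projection of $\zeta$ onto $\cK_B$ therefore has squared length
\begin{align*}
\sup_A\big[2\re\langle A\Psi,\zeta\rangle-\|A\Psi\|^2\big]=t\,u\cdot M_{\tau,t}(\rho)u\ .
\end{align*}
By symmetry, the projection of $G\Psi$ onto $\cK_C$ has squared length $t'\,u'\cdot M_{\tau',t'}(\rho)u'$. This is also the squared length of the projection of $\zeta$ onto $i\cK_C$. By \eqref{eq:orth}, the two squared lengths add up to at most $1$.
\end{proof}

\subsection{When Gaussian probes suffice}

\begin{theorem}[Threshold for displacement sensing]\label{thm:sensing}
Let $\Phi_{\tau,t}$, with $t>0$, act on all $n$ modes of the probe.
\begin{enumerate}[(i)]
\item If $t\ge1/2$, then for every state $\rho$ of finite energy there is a Gaussian state $\sigma$ with $M_{\tau,t}(\sigma)=M_{\tau,t}(\rho)$ and $V_\sigma\le V_\rho$.
\item If $t<1/2$, there is a product $\rho$ of number states such that no Gaussian state $\sigma$ has $M_{\tau,t}(\sigma)\ge M_{\tau,t}(\rho)$.
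\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $W_{\tau,t}=M_{\tau,t}(\rho)^{-1}-tI\le V_\rho$. We must show that $W_{\tau,t}+\frac i2\Omega\ge0$. Then the Gaussian state with covariance $W_{\tau,t}$ has the required properties.

Suppose first that $t=1/2$, which forces $\tau\ge1/2$, and write $W=W_{\tau,1/2}$. Theorem~\ref{thm:rec} with $c=1/\tau-1$ reads
\begin{align*}
(I+2W)^{-1}+\Omega(I+2W)^{-1}\Omega^T\le I\ .
\end{align*}
Both terms are positive definite, so $W>0$ and $\Omega(I+2W)^{-1}\Omega^T\le(I+(2W)^{-1})^{-1}$. Inverting gives $4W\ge\Omega^TW^{-1}\Omega$. This says that $\|W^{-1/2}\Omega W^{-1/2}\|\le2$, which is the claim.

For general $t\ge1/2$, let $\tau_0=\max(\tau,1/2)$. The channel $\Phi_{\tau,t}$ is $\Phi_{\tau_0,1/2}$, followed by pure loss if $\tau<1/2$, followed by diffusion. Hence \eqref{eq:matrixstam} gives $W_{\tau,t}\ge W_{\tau_0,1/2}$.

(ii) Let $q_k$ be the law of the output photon number $K$ for the one-mode input $\ket m$. The output has $F=fI$, where
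\begin{align*}
f=2\sum_k(k+1)\frac{(q_k-q_{k+1})^2}{q_k+q_{k+1}}\ .
\end{align*}
Let $\mu_1,\mu_2,\mu_3$ be the first three cumulants of $K$, and put $x_k=k+\frac12-\mu_1$. Then
\begin{align*}
\sum_k(k+1)x_k(q_k-q_{k+1})=\mu_1+\tfrac12\ ,\qquad\sum_k(k+1)x_k^2(q_k+q_{k+1})=(2\mu_1+1)(\mu_2+\tfrac14)+2\mu_3\ .
\end{align*}
The Cauchy--Schwarz inequality gives
\begin{align}
\frac1f\le\frac{\mu_2+\frac14}{\mu_1+\frac12}+\frac{\mu_3}{(\mu_1+\frac12)^2}\ .\label{eq:fock}
\end{align}
Write the channel as pure loss followed by a quantum-limited amplifier, and put $N=\tau(t+\frac12)-\frac12$. This gives
\begin{align}
\EE z^K=\frac{(1+(N-\tau)(1-z))^m}{(1+N(1-z))^{m+1}}\ .\label{eq:pgf}
\end{align}
So $\mu_1=\tau m+N$, $\mu_2=2\tau^2tm+N(N+1)$ and $\mu_3=O(m)$. By \eqref{eq:fock}, $\limsup_{m\to\infty}1/(\tau f)\le2t$.

For $\rho=(\ket m\bra m)^{\otimes n}$ with $m$ large, it follows that $W_{\tau,t}<I/2$. A Gaussian state with $M_{\tau,t}(\sigma)\ge M_{\tau,t}(\rho)$ would have $V_\sigma<I/2$, which is impossible.
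\end{proof}

\section{Inequalities for the entropies $S_\nu$}

\begin{theorem}[Entropy power inequality]\label{thm:epi}
Inequality \eqref{eq:epi} holds for every $\nu$, every $0<\lambda<1$, and all $n$-mode states $\rho_X,\rho_Y$ of finite energy. Thermal inputs with distinct positive photon numbers give equality if and only if $\nu=\delta_{1/2}$.
\end{theorem}
\begin{proof}
Let $\rho_Z=\rho_X\boxplus_\lambda\rho_Y$. For $A\in\{X,Y,Z\}$ put
\begin{align*}
E_A(t)=e^{S_\nu((\rho_A)_t)/n}\ ,\qquad v_A(t)=2n/J_\nu((\rho_A)_t)\ .
\end{align*}
By \eqref{eq:twosided} and \eqref{eq:Snut}, $E_A$ is increasing and locally bi-Lipschitz on $(0,\infty)$. Also $(\log E_A)'=1/v_A$ almost everywhere, and $E_A(t)/t\to e$ as $t\to\infty$.

Fix $\epsilon>0$. For $r\ge0$ and $A\in\{X,Y\}$, define $t_A(r)$ by $E_A(t_A(r))=e^rE_A(\epsilon)$, so that $t_A'=v_A(t_A)$ almost everywhere. Put $t_Z=\lambda t_X+(1-\lambda)t_Y$. Apply \eqref{eq:stam} to the diffused inputs, with $u$ and $v$ equal to $\sqrt\lambda\,v_X(t_X)$ and $\sqrt{1-\lambda}\,v_Y(t_Y)$ times a coordinate vector. Sum over the coordinates and integrate over $s$. With \eqref{eq:compat}, this gives
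\begin{align*}
v_Z(t_Z)\ge\lambda v_X(t_X)+(1-\lambda)v_Y(t_Y)=t_Z'\ .
\end{align*}
Hence $e^{-r}E_Z(t_Z(r))$ is nonincreasing. It starts at $E_Z(\epsilon)$ and tends to $\lambda E_X(\epsilon)+(1-\lambda)E_Y(\epsilon)$. Letting $\epsilon\downarrow0$ proves \eqref{eq:epi}.

For thermal states the entropy power is $e^{g_\nu(N)}$, and $N$ is averaged by the beamsplitter. The second derivative of $e^{g_\nu(N)}$ is $-e^{g_\nu(N)}\operatorname{Var}_\nu\big(1/(N+s)\big)$. It is strictly negative unless $\nu$ is a point mass, in which case it vanishes.
\end{proof}

\begin{theorem}[Spectral bound]\label{thm:spectral}
Let $\rho$ be an $n$-mode state of finite energy. If $\kappa_\nu$ is concave on $[0,\infty)$, then
\begin{align*}
S_\nu(\rho)\ge\sum_kp_k\,g_\nu(N_k)\ge g_\nu\big(g^{-1}(S(\rho))\big)\ .
\end{align*}
If $\kappa_\nu$ is convex, both inequalities are reversed. For $n=1$, Gaussian states give equality in both. If $n=1$, $\kappa_\nu$ is strictly concave or strictly convex, and $S_\nu(\rho)$ is finite, then equality in the first implies that $\rho$ is Gaussian.
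\end{theorem}
\begin{proof}
We have $p_kg(N_k)=T_{k-1}\log T_{k-1}-T_k\log T_k-p_k\log p_k$. The sum telescopes, and
\begin{align}
S(\rho)=\sum_kp_k\,g(N_k)\ .\label{eq:hazard}
\end{align}
Let $\kappa_\nu$ be concave. Then $\varphi(\omega)=\omega-\kappa_\nu(\omega)$ satisfies the hypotheses of Lemma~\ref{lem:potential}, and $w=g_\nu-g$ by \eqref{eq:gnu}. Lemmas~\ref{lem:debruijn} and~\ref{lem:potential} give
\begin{align*}
S_\nu(\rho)=S(\rho)+\frac12\int_0^\infty J[\varphi](\rho_t)dt\ \ge\ S(\rho)+\sum_kp_k\big(g_\nu(N_k)-g(N_k)\big)\ .
\end{align*}
By \eqref{eq:hazard} this is the first inequality.

The derivative of $g_\nu\circ g^{-1}$ at $g(N)$ is $\kappa_\nu(\beta(N))/\beta(N)$, which is nondecreasing in $N$. So $g_\nu\circ g^{-1}$ is convex. The second inequality follows from \eqref{eq:hazard} and Jensen's inequality.

For convex $\kappa_\nu$, take $\varphi(\omega)=\kappa_\nu(\omega)-\omega$. Then $w=g-g_\nu$, the integral enters with a minus sign, and $g_\nu\circ g^{-1}$ is concave. The statements about equality follow from Lemmas~\ref{lem:gauss} and~\ref{lem:potential}.
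\end{proof}

For a pure state, Theorem~\ref{thm:spectral} gives $\SH\ge\log(e/2)$, whatever the number of modes. Reciprocity supplies the missing factor $n$.

\begin{theorem}[Uncertainty principle]\label{thm:up}
Every $n$-mode state of finite energy satisfies $\SH(\rho)\ge n\log(e/2)$. Equality holds if and only if $\rho$ is a pure Gaussian state.
\end{theorem}
\begin{proof}
Since $F(\rho_t)\le F(\rho)<\infty$, we may replace the lower limit in \eqref{eq:Snu} by $1/4L$. The involution $t\mapsto t'=1/4t$ preserves the interval $[1/4L,L]$ and the measure $dt/t$. This measure gives the interval mass $2\log2L$. Therefore
\begin{align}
\SH(\rho)-n\log\frac e2=\frac14\int_0^\infty\tr\Big[I-tF(\rho_t)-t'\,\Omega F(\rho_{t'})\Omega^T\Big]\frac{dt}t\ .\label{eq:deficit}
\end{align}
The matrix in brackets is positive semidefinite by \eqref{eq:R}. Pure Gaussian states have $\det V=4^{-n}$, so they give equality by Lemma~\ref{lem:gauss}. The converse is proved in the Appendix.
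\end{proof}

We close with the measured entropies. The argument combines Hall's de Bruijn identities for quadrature distributions \cite{Hall} with the heat-flow proof of entropy subadditivity \cite{CCE}.

\begin{corollary}\label{cor:measured}
Let $B_1,\dots,B_m$ be real matrices with $2n$ columns such that $B_jB_j^T=I$ and $B_j\Omega B_j^T=0$. Let $c_j>0$ satisfy $\sum_jc_jB_j^TB_j=I$. In any state $\rho$ of finite energy, the outcomes of the homodyne measurements $B_jR$ satisfy
\begin{align*}
\sum_jc_j\,h(B_jR)\ge n\log2\pi+\SH(\rho)\ .
\end{align*}
The right side is at least $n\log(\pi e)$. For $n=1$ it is at least $\sum_kp_k\log(\pi e(2N_k+1))$.
\end{corollary}
\begin{proof}
Diffusion adds independent noise $\mathcal N(0,tI)$ to each outcome. Restrict the supremum in \eqref{eq:var} to functions of $B_jR$. This shows that the classical Fisher information of the outcome in the state $\rho_t$ is at most $\tr B_jF(\rho_t)B_j^T$. The weighted sum of these bounds is $\tr F(\rho_t)$, and the weighted sum of the outcome dimensions is $2n$. Now compare \eqref{eq:classical} with \eqref{eq:Snu}, and apply Theorems~\ref{thm:up} and~\ref{thm:spectral}.
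\end{proof}

Position and momentum with unit weights give \eqref{eq:QP}. For equally spaced quadratures of one mode, the corollary gives a spectral refinement of the relation proposed by Kechrimparis and Weigert \cite{KW}; see \cite{Four} for the state-independent bound with four quadratures.

The first inequality of the corollary can lose an unbounded amount. For the number state $\ket m$ with $m\ge1$, and $\tau=1$, formula \eqref{eq:pgf} gives $\mu_3=6t^2m+t(t+1)(2t+1)$. Then \eqref{eq:fock} gives $1/f\le2t+(3t+\frac12)^2/m$, and hence
\begin{align*}
f\ge\frac1{2t}-\frac{(3t+\frac12)^2}{4mt^2}\ .
\end{align*}
Use this on $[1/m,m]$, and use $f\ge1/(m+\frac12+t)$ for $t\ge m$. The result is $\SH(\ket m\bra m)<5$ for all $m$. In contrast, every quadrature entropy of $\ket m$ tends to infinity, because the Hermite functions tend to zero uniformly.

\appendix[Equality in the uncertainty principle]

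We use the following form of Beurling's theorem \cite[Theorem 1.1]{BDJ}. Let $f\in L^2(\RR^d)$, and let $\hat f(y)=\int f(x)e^{-2\pi ix\cdot y}dx$. Suppose that, for some $L\ge0$,
\begin{align*}
\iint|f(x)|\,|\hat f(y)|\,e^{2\pi|x\cdot y|}(1+|x|+|y|)^{-L}dx\,dy<\infty\ .
\end{align*}
Then $f$ is a polynomial times $e^{-\pi x\cdot\Gamma x}$, for a real positive definite matrix $\Gamma$.

\emph{Reduction to pure states.} Suppose that a mixed state $\rho$ minimizes $\SH$. Take two orthogonal eigenvectors with positive eigenvalues. Every unit vector in their span occurs in a convex decomposition of $\rho$, so by concavity it is also a minimizer. One such vector is orthogonal to the vacuum, and no Gaussian vector is. It therefore suffices to show that a pure minimizer $\psi$ is Gaussian.

By \eqref{eq:deficit}, equality holds in \eqref{eq:R} for some $t$. We use the notation of the proof of Theorem~\ref{thm:rec}, with $c=0$ and no purifying system. Equality means that, for each unit vector $u$,
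\begin{align}
\zeta=a+ib\ ,\label{eq:decomp}
\end{align}
where $a$ is the projection of $\zeta=(u\cdot Z)\Psi$ onto $\cK_B$, and $b$ is the projection of $(u'\cdot Z')\Psi$ onto $\cK_C$.

Identify the ancilla space with $L^2(\RR^{2n})$ so that $Z=z$ and $\Omega Z'=2i\nabla$. The vacuum becomes $\sqrt\gamma$, where $\gamma$ is the standard normal density. Write vectors of the total space as $v(z)\sqrt{\gamma(z)}$, with $v$ taking values in the system's Hilbert space. For an operator $A$ of system $B$, the vector $A\Psi$ corresponds to $D_z^\dagger AD_z\psi$, where $D_z=D(\sqrt tz)$. The same description applies to system $C$ in the $Z'$ representation. That representation is reached by a rotation and a Fourier transform which fixes $\sqrt\gamma$.

\emph{A growth bound.} We claim that
\begin{align}
\int\|a(z)\|^2(1+|z|)^{-2n-3}dz<\infty\ .\label{eq:growth}
\end{align}
Choose finite-rank projections $\Pi_m\uparrow I$ of system $B$. Let $A_m$ minimize $\|\zeta-A\Psi\|$ among self-adjoint operators with $A=\Pi_mA\Pi_m$. Then $A_m\Psi\to a$.

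The operators $A_m$ and $Z$ commute, so they have a joint law in $\Psi$. Testing optimality against the spectral projections of $A_m$ gives $\EE[u\cdot Z\,|\,A_m]=A_m$ wherever $A_m\ne0$. By Jensen's inequality, $\EE e^{A_m^2/4}\le1+\sqrt2$. For the vector $A_m\Psi$, the integral in \eqref{eq:growth} equals
\begin{align*}
(2\pi)^n\,\EE\big[A_m^2\,e^{|Z|^2/2}(1+|Z|)^{-2n-3}\big]\ .
\end{align*}
The event $A_m^2\le8|Z|^2$ contributes at most $8\int|z|^2(1+|z|)^{-2n-3}dz$. Its complement contributes at most $(2\pi)^n\EE[A_m^2e^{A_m^2/16}]$. Both are bounded uniformly in $m$, and Fatou's lemma gives \eqref{eq:growth}.

\emph{The function $a$ is affine.} The same bound holds for $b$ in the $Z'$ representation. Since $a=i\big((u'\cdot Z')\Psi-b\big)$, it holds for $a$ in that representation as well. By Cauchy--Schwarz and $2|x\cdot y|\le|x|^2+|y|^2$, each scalar component of $a\sqrt\gamma$ satisfies Beurling's condition after rescaling. So it is a polynomial times $e^{-z\cdot\Gamma z/4}$.

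For a nonzero component, the two growth bounds force $\Gamma\ge I$ and $\Gamma^{-1}\ge I$, so that $\Gamma=I$. Then \eqref{eq:growth} forces the degree to be at most one. Hence $a(z)=v_0+\sum_kz_kv_k$ for some vectors $v_k$.

\emph{The optimal observables are linear.} The identity $\langle D_y\psi,D_za(z)\rangle=\langle D_ya(y),D_z\psi\rangle$ holds for the vectors $A_m\Psi$, because $A_m$ is self-adjoint. It passes to the limit almost everywhere, and then holds everywhere by continuity. Putting $z=y+x$ gives
\begin{align*}
\langle\psi,D_x\,a(y+x)\rangle=\langle a(y),D_x\psi\rangle\qquad\text{for all }x,y\ .
\end{align*}
Compare the coefficients of $y_k$. An operator of trace class is determined by its characteristic function, so $\ket{v_k}\bra\psi=\ket\psi\bra{v_k}$. Hence $v_k=\alpha_k\psi$ with $\alpha\in\RR^{2n}$.

At $y=0$ the identity becomes
\begin{align*}
\langle v_0,D_x\psi\rangle-\langle\psi,D_xv_0\rangle=(\alpha\cdot x)\langle\psi,D_x\psi\rangle\ .
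\end{align*}
The vector $t^{-1/2}(\alpha\cdot R)\psi$ solves this equation, so it differs from $v_0$ by a real multiple of $\psi$. The same reasoning applies to $b$. We conclude that
\begin{align*}
a=\big(t^{-1/2}\alpha\cdot R+\alpha\cdot Z+\alpha_0\big)\Psi\ ,\qquad b=\big(t'^{-1/2}\alpha'\cdot R+\alpha'\cdot Z'+\alpha_0'\big)\Psi\ ,
\end{align*}
with real coefficients that depend linearly on $u$.

\emph{Conclusion.} Consider \eqref{eq:decomp} in the sectors with one and with no ancilla photon. The first gives $u=\alpha+\Omega\alpha'$, by \eqref{eq:vac}. The second shows that $\psi$ is an eigenvector of $\ell\cdot R$, where $\ell=t^{-1/2}\alpha+it'^{-1/2}\alpha'$. The real-linear map $u\mapsto\ell$ is injective, so its image spans a complex subspace $\Lambda\subset\mathbb C^{2n}$ of dimension at least $n$.

A nonzero real quadrature has no eigenvector. Thus $\Lambda\cap\bar\Lambda=0$ and $\Lambda+\bar\Lambda=\mathbb C^{2n}$. Let $\chi(\xi)=\langle\psi,e^{i\xi\cdot R}\psi\rangle$. The eigenvalue equations, applied on either side of this inner product, show that $\ell\cdot\nabla\chi$ and $\bar\ell\cdot\nabla\chi$ are affine functions of $\xi$ times $\chi$, for every $\ell\in\Lambda$. The same then holds for every partial derivative of $\chi$. Integrating along rays shows that $\chi$ is Gaussian.\hfill$\square$

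\end{document}
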